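\documentclass[12pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,times}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Lip}{Lip}

\title{\bf A short proof of asymptotic normality\\ in the flexible seasonal model\\ with weakly dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary, self-contained proof of the theorem of Kim and Pak that the local linear estimator in the flexible seasonal model is asymptotically normal when the errors are $\kappa$- or $\lambda$-weakly dependent. After the errors are truncated at a fixed level, one Taylor expansion gives a first-order recursion for the characteristic functions of the partial sums. No central limit theorem is quoted, no Bernstein blocks are formed, and no moment of a sum beyond its variance is estimated. The same argument covers both kinds of dependence, and it allows slower decay of the coefficients.
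\end{abstract}
\noindent{\bf Keywords:} Seasonal time series; Local linear estimator; Weak dependence; Central limit theorem\\
{\bf JEL classification:} C13; C14

\section{Introduction and previous research}

Let $y_{kj}$ be the observation made in season $j$ of period $k$. The flexible seasonal model of Cai and Chen \cite{cai} is
\begin{equation}\label{model}
y_{kj}=\alpha(t_k)+\beta_j(t_k)+e_{kj},\qquad t_k=k/n,\quad 1\le k\le n,\quad 1\le j\le d,
\end{equation}
with a smooth trend $\alpha$ and smooth seasonal effects $\beta_j$ satisfying $\sum_j\beta_j=0$. Cai and Chen proved that the local linear estimator of these functions is asymptotically normal for $\alpha$-mixing errors. Kim and Pak \cite[Theorem 2.2]{kim} gave the corresponding theorem for weakly dependent errors, and that theorem is our subject.

\medskip
\noindent\textbf{Weak dependence and the problem}

We recall the coefficients from \cite{dl,dw}. Let $\{\xi_k\}$ be a sequence of random vectors. Consider
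\[
F=f(\xi_{k_1},\dots,\xi_{k_u}),\qquad G=g(\xi_{l_1},\dots,\xi_{l_v}),
\]
where every index in $G$ exceeds every index in $F$ by at least $r\ge1$, and $f,g$ are bounded real functions, Lipschitz for the distance $\sum_a\|x_a-y_a\|$. The sequence is $\lambda$-weakly dependent if, for all such $F,G$,
\begin{equation}\label{dep}
|\cov(F,G)|\le\bigl(u\Lip f\,\|g\|_\infty+v\Lip g\,\|f\|_\infty+uv\Lip f\Lip g\bigr)\lambda(r),
\end{equation}
where $\lambda(r)\to0$. It is $\kappa$-weakly dependent if the right side can be replaced by $uv\Lip f\Lip g\;\kappa(r)$ with $\kappa(r)\to0$. In that case \eqref{dep} holds with $\lambda=\kappa$.

Kim and Pak obtain normality by quoting, from \cite{ded}, two limit theorems of Doukhan and Wintenberger \cite{dw}, and the difficulty lies in those theorems. Their proof bounds a moment of order greater than $2$ of the partial sums by a dyadic induction, forms Bernstein blocks, and applies Lindeberg's method, with truncation levels and block lengths balanced against one another. They also concern one stationary sequence, whereas kernel-weighted errors form a nonstationary array, so a further step is needed to apply them. Bardet et al.\ \cite{bar} simplify the Lindeberg step, but for partial sums they still rely on the blocks and the moment bound. Proofs without blocks are given in \cite{np,neu} for arrays and in \cite{ems} for kernel regression. Their hypotheses are uniform in the number $u$ of past variables, whereas the bound \eqref{dep} grows with $u$.

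The proof below dispenses with both the higher moment bound and the blocks. Its devices are classical. Truncation at a fixed level is used for mixing variables by Ibragimov \cite{ibr} and Bolthausen \cite{bol}, and the latter also uses a window of size $o(\sqrt m)$ for $m$ summands. Expansion about a lagged partial sum is found in Tikhomirov \cite{tik}, Rio \cite{rio} and Dedecker \cite{ded98}, and in \cite{np,neu,ems}. Our Lemma~\ref{cov} is the covariance estimate of \cite[Lemma 4.1]{dw}, reproved here. Our contribution is the observation that these devices are enough under \eqref{dep}: for bounded summands the Taylor remainder involves only variances, and the factor $u$ is cancelled by the smallness of the weights.

\section{Main results and proof of theorems}

Put $\theta=(\alpha,\beta_1,\dots,\beta_{d-1})'$ and define the matrix $\mathbf A$ by
\[
\mathbf A\theta=\Bigl(\alpha+\beta_1,\ \dots,\ \alpha+\beta_{d-1},\ \alpha-\sum_{j<d}\beta_j\Bigr)'.
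\]
It is invertible, because these entries have average $\alpha$. Model \eqref{model} reads $\mathbf Y_k=\mathbf A\theta(t_k)+\mathbf e_k$.

Fix $t\in(0,1)$, a kernel $K$, and bandwidths $h=h_n\to0$ with $N:=nh\to\infty$. Write
\[
u_k=\frac{t_k-t}{h},\qquad p_k=\frac{K(u_k)}{N},\qquad s_l=\sum_{k=1}^np_ku_k^l .
\]
The local linear estimator $\hat\theta(t)$ is the vector $\mathbf a$ in the pair $(\mathbf a,\mathbf b)$ that minimizes $\sum_kp_k\|\mathbf Y_k-\mathbf A(\mathbf a+(t_k-t)\mathbf b)\|^2$. With $\omega=s_1/s_2$ and $D=s_0-\omega s_1$, the normal equations give
\begin{equation}\label{est}
\hat\theta(t)=\sum_kw_k\theta(t_k)+\mathbf A^{-1}\sum_kw_k\mathbf e_k,\qquad w_k=\frac{p_k(1-\omega u_k)}{D}.
\end{equation}
Here $\sum w_k=1$ and $\sum w_ku_k=0$. The proof of Lemma~\ref{wts} shows that $s_2$ and $D$ are positive for large $n$.

\medskip
\noindent\textbf{Assumptions:}

$A1$. $K$ is a symmetric Lipschitz probability density with $\mu_2=\int u^2K(u)\,du<\infty$, and $\theta\in C^2[0,1]$. Such a $K$ is bounded, and we put $v_0=\int K^2$.

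$A2$. For each $n$, $(\mathbf e_1,\dots,\mathbf e_n)$ has the law of $(\xi_1,\dots,\xi_n)$, where $\{\xi_k\}$ is centered and strictly stationary, and $E\|\xi_0\|^{2+\zeta}<\infty$ for some $\zeta>0$. Moreover \eqref{dep} holds with
\[
\lambda(r)=O(r^{-\gamma}),\qquad \gamma>\max(2,\ 1+1/\zeta).
\]

Assumption $A2$ contains both cases of \cite{kim}, namely $\kappa$-dependence with exponent greater than $2+1/\zeta$ and $\lambda$-dependence with exponent greater than $4+2/\zeta$. The rates in \cite{kim} are written with an extra factor $h^{-2}$. The coefficients of $\{\xi_k\}$ do not depend on $n$, so fixing one $n$ absorbs this factor into the constant. The conditions $\int K=1$, $\mu_2<\infty$ and $0<t<1$ are implicit in \cite{kim}; see equation (2.3) there and its use.

\medskip
\noindent\textbf{Main results:}

Assume $A1$ and $A2$ throughout. Fix $z\in\mathbb R^d$ and put $X_k=z'\xi_k$. This real sequence also satisfies \eqref{dep} with $\lambda(r)=O(r^{-\gamma})$. Let $\tau_M(x)=\max(-M,\min(x,M))$. The letter $C$ denotes constants that may change from line to line.

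\begin{lem}\label{cov}
There is a summable sequence $\{\rho(r)\}_{r\in\mathbb Z}$ such that
\[
|\cov(f(X_0),f(X_r))|\le\rho(r)
\]
for every $1$-Lipschitz function $f$ with $f(0)=0$.
\end{lem}
\emph{Proof}. Take $\rho(0)=EX_0^2$. Let $r\ge1$, $T\ge1$ and $W=\max(|X_0|,|X_r|)$. Replacing $f$ by $\tau_T\circ f$ changes $Ef(X_0)f(X_r)$, and each of the two means, by at most $EW^2\mathbf 1_{\{W>T\}}\le CT^{-\zeta}$. Applying \eqref{dep} to $\tau_T\circ f$, we get
\[
|\cov(f(X_0),f(X_r))|\le C(Tr^{-\gamma}+T^{-\zeta}).
\]
The choice $T=r^{\gamma/(1+\zeta)}$ gives $\rho(\pm r)=Cr^{-\gamma\zeta/(1+\zeta)}$, which is summable since $\gamma>1+1/\zeta$. $\Box$

\medskip
We use this lemma together with the following bound. It holds for any stationary square-integrable sequence $\{Z_k\}$, because $\sum_k|a_ka_{k+r}|\le\sum_ka_k^2$:
\begin{equation}\label{var}
\var\Bigl(\sum_ka_kZ_k\Bigr)\le\sum_ka_k^2\ \sum_{r\in\mathbb Z}|\cov(Z_0,Z_r)|.
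\end{equation}
The next lemma is the main step.

\begin{lem}\label{clt}
Fix $M,B>0$ and let $Z_k=\tau_M(X_k)-E\tau_M(X_k)$. Let $S=\sum_{k=1}^mb_kZ_k$, where the real weights satisfy $|b_k|\le Bm^{-1/2}$. Then, uniformly in the weights,
\[
Ee^{\ii S}-e^{-ES^2/2}\to0\qquad(m\to\infty).
\]
\end{lem}
\emph{Proof}. Put $\eta_k=b_kZ_k$, with $\eta_k=0$ for $k\le0$, so that $|\eta_k|\le Cm^{-1/2}$. Let $S_k=\sum_{l\le k}\eta_l$ and $\varphi_k=Ee^{\ii S_k}$. Since $\gamma>2$, there are integers $q=q_m\to\infty$ with
\[
q=o(\sqrt m),\qquad q^{-\gamma}=o(1/m).
\]
All estimates below are uniform in $1\le k\le m$. Set
\[
U=S_{k-1}-S_{k-q},\qquad V=S_{k-q}-S_{k-2q},\qquad Q_k=\eta_kU+\tfrac12\eta_k^2 .
\]
Integrating $\ii e^{\ii x}=\ii-x+O(x^2)$ from $U$ to $U+\eta_k$, multiplying by $e^{\ii S_{k-q}}$, and using $|e^{\ii S_{k-q}}-e^{\ii S_{k-2q}}|\le|V|$, we obtain
\begin{equation}\label{taylor}
e^{\ii S_k}-e^{\ii S_{k-1}}=\ii\eta_ke^{\ii S_{k-q}}-Q_ke^{\ii S_{k-2q}}+O\bigl(|\eta_k|(\eta_k^2+U^2+V^2)\bigr).
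\end{equation}
By \eqref{var} and Lemma~\ref{cov}, the remainder has expectation $O(m^{-1/2}\cdot q/m)=o(1/m)$.

In both main terms, a gap of at least $q$ separates the exponential from its factor. The real and imaginary parts of the exponential are functions $f$ of $u\le m$ variables $X_l$, with $\|f\|_\infty\le1$ and $u\Lip f\le B\sqrt m$. As a function of $X_k$, the factor $\eta_k$ has supremum and Lipschitz constant $O(m^{-1/2})$. The factor $Q_k$ is a sum of at most $q$ functions of one or two variables, each with supremum and Lipschitz constant $O(1/m)$. Hence \eqref{dep} gives
\[
|\cov(\eta_k,e^{\ii S_{k-q}})|\le Cq^{-\gamma},\qquad
|\cov(Q_k,e^{\ii S_{k-2q}})|\le C\frac q{\sqrt m}\,q^{-\gamma},
\]
and both bounds are $o(1/m)$. Since $E\eta_k=0$, taking expectations in \eqref{taylor} yields
\[
\varphi_k-\varphi_{k-1}=-c_k\varphi_{k-2q}+o(1/m),\qquad c_k=EQ_k .
\]
Now $|c_k|\le C/m$ by Lemma~\ref{cov}, and $|\varphi_{k-1}-\varphi_{k-2q}|\le E|U+V|\le Cq/\sqrt m\to0$. Therefore
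\[
\varphi_k=e^{-c_k}\varphi_{k-1}+o(1/m).
\]
As $\varphi_0=1$ and $\sum|c_k|\le C$, iteration gives $\varphi_m=\exp(-\sum c_k)+o(1)$. Finally, $2\sum c_k=\sum_{|k-l|<q}E\eta_k\eta_l$ differs from $ES^2$ by at most $B^2\sum_{|r|\ge q}\rho(r)$, which tends to $0$. $\Box$

\medskip
The last lemma is deterministic.

\begin{lem}\label{wts}
Let $b_k=N^{-1/2}K(u_k)\mathbf 1_{\{|u_k|\le M\}}$. Then
\begin{gather}
\lim_{M\to\infty}\limsup_{n\to\infty}\sum_k(\sqrt N\,w_k-b_k)^2=0,\label{l2}\\
\sum_kw_k\theta(t_k)=\theta(t)+\frac{h^2}2\mu_2\theta^{(2)}(t)+o(h^2)+O(n^{-1/2}).\label{bias}
\end{gather}
\end{lem}
\emph{Proof}. We first compare sums with integrals. The cells $I_k=(u_k-1/N,u_k]$ partition $J=(-t/h,(1-t)/h]$. Put $\bar p_k=\int_{I_k}K$ and $\Delta_k=p_k-\bar p_k$. Since $K\ge0$, for $u\in I_k$ we have
\[
(K(u_k)-K(u))^2\le|K^2(u_k)-K^2(u)|\le2(\Lip K)\,\bar p_k .
\]
Thus $\sum(1+u_k^2)\Delta_k^2\le CN^{-2}\sum(1+u_k^2)\bar p_k\le CN^{-2}$. Also $\sum(1+u_k^2)^{-1}\le CN$, so the Cauchy--Schwarz inequality gives
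\[
\sum|\Delta_k|\le CN^{-1/2},\qquad h\sum|u_k\Delta_k|\le Ch\sqrt n/N=Cn^{-1/2}.
\]
The first bound shows that $s_0\to1$. If $g\in C^2[0,1]$ and $g(t)=0$, then $|g(t_k)|\le Ch|u_k|$, and the second bound shows that
\begin{equation}\label{riem}
\begin{split}
\sum p_kg(t_k)&=\int_JK(u)g(t+hu)\,du+O(n^{-1/2})\\
&=\frac{h^2}2\mu_2g^{(2)}(t)+o(h^2)+O(n^{-1/2}).
\end{split}
\end{equation}
The last step is Taylor's formula with dominated convergence. Its linear term is $o(h^2)$ because, by symmetry, $|\int_JuK|=|\int_{J^c}uK|\le Ch\int_{J^c}u^2K=o(h)$.

Put $\varepsilon_M=\int_{|u|>M}K$. Riemann sums over $[-M,M]$ converge, and $s_0\to1$. Hence
\[
\sum_{|u_k|\le M}p_ku_k\to0,\qquad\sum_{|u_k|>M}p_k\to\varepsilon_M,\qquad\liminf s_2\ge\mu_2>0 .
\]
By Cauchy--Schwarz, $|s_1|\le o(1)+\{s_2(\varepsilon_M+o(1))\}^{1/2}$ for every $M$. So $\omega s_1=s_1^2/s_2\to0$ and $D\to1$. Since $Np_k^2\le\|K\|_\infty p_k$,
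\[
\sum(D\sqrt N\,w_k-b_k)^2\le2\|K\|_\infty\Bigl(\sum_{|u_k|>M}p_k+\omega^2s_2\Bigr)\to2\|K\|_\infty\varepsilon_M .
\]
Together with $\sum b_k^2\to\int_{-M}^MK^2\le v_0$, this proves \eqref{l2}.

For \eqref{bias}, take $g(x)=\theta(x)-\theta(t)-(x-t)\theta^{(1)}(t)$, one coordinate at a time. Then
\[
\sum w_k\theta(t_k)-\theta(t)=D^{-1}\Bigl(\sum p_kg(t_k)-\omega\sum p_ku_kg(t_k)\Bigr).
\]
The first sum is given by \eqref{riem}. The second term has modulus at most $C|\omega|hs_2=Ch|s_1|$, and $hs_1=o(h^2)+O(n^{-1/2})$ by \eqref{riem} applied to the function $x-t$. $\Box$

\medskip
\noindent\emph{Remark}. This much care is needed only because $A1$ allows irregular tails. Suppose that $\sum|p_k||u_k|^3=O(1)$, as for kernels with compact support or Gaussian tails. Then the terms with $|u_k|>M$ contribute $O(1/M)$ to $s_0,s_1,s_2$ and to $h^{-2}\sum p_kg(t_k)$, for the Taylor remainder $g$ just used. These sums therefore tend to $1$, $0$, $\mu_2$ and $\mu_2\theta^{(2)}(t)/2$, and $\omega\sum p_ku_kg(t_k)=O(|\omega|h^2)=o(h^2)$. This gives the lemma at once. It also gives it for such kernels when they change sign, provided $\mu_2\ne0$, and the sign of $K$ is used nowhere else in the analysis of \eqref{est}.

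\medskip
In the two theorems, $o(h^2)$ denotes a deterministic sequence, the negative of the one in \eqref{bias}.

\begin{thr}\label{rate}
Under $A1$ and $A2$,
\[
\hat\theta(t)-\theta(t)-\frac{h^2}2\mu_2\theta^{(2)}(t)+o(h^2)=O_p\bigl((nh)^{-1/2}\bigr).
\]
\end{thr}
\emph{Proof}. By \eqref{l2}, $\sum w_k^2=O(1/N)$. Lemma~\ref{cov} and \eqref{var} then give $\var(\sum w_kX_k)=O(1/N)$ for each $z$. Now use \eqref{est} and \eqref{bias}. $\Box$

\medskip
Let $\mathbf R(r)=\cov(\xi_r,\xi_0)$, and let $\Sigma_0=\mathbf R(0)+\sum_{r\ge1}\{\mathbf R(r)+\mathbf R(r)'\}$ be the long-run covariance matrix. The series converges absolutely, by Lemma~\ref{cov} and polarization.

\begin{thr}\label{main}
Under $A1$ and $A2$,
\[
\sqrt{nh}\Bigl\{\hat\theta(t)-\theta(t)-\frac{h^2}2\mu_2\theta^{(2)}(t)+o(h^2)\Bigr\}\ \overset{d}{\longrightarrow}\ \mathcal N(0,\Sigma_\theta),
\]
where $\Sigma_\theta=v_0\mathbf A^{-1}\Sigma_0(\mathbf A^{-1})'$.
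\end{thr}
\emph{Proof}. Put $T_n=\sqrt N\sum w_kX_k$ and $\sigma^2=z'\Sigma_0z=\sum_r\cov(X_0,X_r)$. Note that $\sqrt N\,n^{-1/2}=\sqrt h\to0$. By \eqref{est}, \eqref{bias} and L\'evy's continuity theorem, it is enough to show that $Ee^{\ii T_n}\to e^{-v_0\sigma^2/2}$ for every $z$.

Take $Z_k$ from Lemma~\ref{clt} and $b_k$ from Lemma~\ref{wts}, with the same $M$, and put $T_{n,M}=\sum b_kZ_k$. Both $\tau_M(x)$ and $x-\tau_M(x)$ are $1$-Lipschitz and vanish at $0$, and $Z_0\to X_0$ in $L^2$ as $M\to\infty$. By Lemma~\ref{cov} and dominated convergence, as $M\to\infty$,
\[
\sigma_M^2:=\sum_r\cov(Z_0,Z_r)\to\sigma^2,\qquad\sum_r|\cov(X_0-Z_0,X_r-Z_r)|\to0 .
\]
Apply \eqref{var} to the two sums in
\[
T_n-T_{n,M}=\sum(\sqrt N\,w_k-b_k)X_k+\sum b_k(X_k-Z_k).
\]
With \eqref{l2} and $\lim_n\sum b_k^2\le v_0$, this gives
\begin{equation}\label{approx}
\lim_{M\to\infty}\limsup_{n\to\infty}E(T_n-T_{n,M})^2=0 .
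\end{equation}

Now fix $M$. For each $r$, the Riemann sum $\sum_kb_kb_{k+r}$ tends to $\int_{-M}^MK^2$, and its modulus is at most $\sum b_k^2$. Dominated convergence gives
\[
ET_{n,M}^2=\sum_r\cov(Z_0,Z_r)\sum_kb_kb_{k+r}\to\sigma_M^2\int_{-M}^MK^2 .
\]
The indices with $|u_k|\le M$ form an interval of $m\sim2MN$ integers, and $|b_k|\le\|K\|_\infty N^{-1/2}$. By stationarity Lemma~\ref{clt} applies, so
\[
Ee^{\ii T_{n,M}}\to\exp\Bigl(-\frac{\sigma_M^2}2\int_{-M}^MK^2\Bigr).
\]
Since $|Ee^{\ii T_n}-Ee^{\ii T_{n,M}}|\le E|T_n-T_{n,M}|$, letting $M\to\infty$ and using \eqref{approx} completes the proof. $\Box$

\section{Conclusions}

Both theorems of \cite{kim} follow from a covariance bound, the single expansion \eqref{taylor}, and Riemann sums, for all bandwidths with $h\to0$ and $nh\to\infty$. The argument also needs less than the original one. Under $\lambda$-dependence the threshold $4+2/\zeta$ falls to $\max(2,1+1/\zeta)$. Under $\kappa$-dependence, a finite variance and any exponent $\gamma>2$ suffice. Indeed, $\zeta$ enters only in Lemma~\ref{cov}, and in that case letting $T\to\infty$ there gives $\rho(\pm r)=\|z\|^2\kappa(r)$ for $r\ge1$. The invariance principle of \cite{dw} is not needed here, and we make no claim about it under these weaker conditions.

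\end{document}
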